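# NP-hardness of approximating the minimizers of large implicit time steps for the planar double obstacle Cahn-Hilliard equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one backward Euler step for the double obstacle Cahn-Hilliard equation on the unit square, written as a minimization problem in function space. This problem is strictly convex under the time step restriction $\tau<4\gamma\varepsilon^3$. We prove that for every fixed rational ratio $\tau/(4\gamma\varepsilon^3)>1$ there is a tolerance $\delta>0$, independent of $\varepsilon$, such that approximating a global minimizer within $\delta$ in $L^\infty$ or in $H^1$ is NP-hard under Turing reductions. The input consists of $1/\varepsilon$ in unary and the previous state, and the hard states are dilute mixtures. The result concerns the exact minimizers, so it limits every spatial discretization and every solver. For fixed ratios below one the same task has polynomial cost.

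## 1. Introduction

Phase separation in a binary mixture is commonly described by the Cahn-Hilliard equation. It is the $H^{-1}$-gradient flow of

$$\int_\Omega \frac{\gamma\varepsilon}{2}|\nabla u|^2+\frac1\varepsilon\psi(u)\,dx,$$

where $u=\pm1$ represents the pure phases and the interfaces have a width of order $\sqrt\gamma\,\varepsilon$. We use the double obstacle potential of Blowey and Elliott [2], that is, $\psi(u)=\frac12(1-u^2)$ for $|u|\le1$ and $\psi(u)=\infty$ otherwise.

In [12], Hintermüller, Hinze and Tber write a semi-implicit time step as an optimal control problem. Bosch, Stoll and Benner [3] do the same for the fully implicit step, which follows the interfaces more accurately, and they design fast solvers for it. Their analysis needs $\tau<4\gamma\varepsilon^3$, a severe condition for thin interfaces. For the quartic potential, Xu, Li, Wu and Bousquet [23] propose to drop this condition and to define the new state as a global minimizer. This scheme is energy stable for every $\tau$, but it requires a global minimization solver. One would therefore like to know whether the restriction only reflects the convexity argument behind it, or whether a better solver can remove it.

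We show that for the obstacle potential on the unit square no solver can remove it in general, unless P = NP. For any fixed step size ratio above the bound, it is NP-hard to locate a minimizer even to a small fixed accuracy. The statement does not involve a discretized energy, a complicated domain or a tolerance tending to zero. The whole combinatorial problem is stored in a previous state with $|u^{\rm old}|\le1$.

This last constraint is the main difficulty. It forces the chemical potential to be sub- or superharmonic in the pure phases, so the data cannot create arbitrary barriers, and interactions through a pure phase have infinite range. The key step is to construct, for every ratio above one, localized data with two minimizers whose chemical potentials differ at infinity. We then use walls of droplets as Faraday cages to control how many copies of these data interact.

We state the result in Section 2. Sections 3–5 construct the bistable data, and Section 6 shows that minimizers remain localized when many copies are combined. The cages are introduced in Section 7, and the reduction is carried out in Section 8. Section 9 compares our result with earlier work, and Section 10 concludes.

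## 2. Time-discrete Cahn-Hilliard system

Let $\Omega=(0,1)^2$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $L^2$. Given $u^{\rm old}$ with $|u^{\rm old}|\le1$, the implicit step of [3] is

$$\min\ \frac{\gamma\varepsilon}2\|\nabla u\|^2+\frac1{2\varepsilon}\int_\Omega(1-u^2)+\frac\tau2\|\nabla w\|^2 \tag{P}$$

over $u,w\in H^1(\Omega)$ with $|u|\le1$, $(w,1)=0$ and

$$(u,\chi)+\tau(\nabla w,\nabla\chi)=(u^{\rm old},\chi)\qquad\forall\chi\in H^1(\Omega).$$

We do not normalize the mean value of $u^{\rm old}$. Minimizers exist for all $\tau>0$. Throughout, $\gamma$ and $\theta:=\tau/(4\gamma\varepsilon^3)$ are fixed positive rational numbers.

**Definition 1.** A *grid function* is a continuous, piecewise bilinear function on a uniform mesh of $\Omega$, given by its rational nodal values. The input of the problem $\mathrm{Step}(\theta,\delta)$ is the integer $1/\varepsilon$ in unary and a grid function $u^{\rm old}$ with $|u^{\rm old}|\le1$. The task is to return a grid function $\tilde u$, on any mesh, such that

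$$\|\tilde u-u\|_{L^\infty}\le\delta\quad\text{or}\quad\|\tilde u-u\|_{H^1}\le\delta$$

for some global minimizer $u$ of (P).

**Theorem 1.**

(i) *If $\theta<1$, then $\mathrm{Step}(\theta,\delta)$ can be solved, in both norms, in time polynomial in the input length and $1/\delta$.*

(ii) *If $\theta>1$, then there is $\delta=\delta(\theta)>0$ such that $\mathrm{Step}(\theta,\delta)$ is NP-hard under polynomial-time Turing reductions.*

Part (i) is routine and is included for contrast.

**Remark 1.** The output format is immaterial in (ii), since the proof only uses weighted averages of $\tilde u$ over discs of radius $O(\varepsilon)$. The proof also uses a single $\varepsilon$ for all instances of a given size. Hence an unlimited precomputation for each $\varepsilon$, with a result of polynomial size, does not help either, unless NP $\subset$ P/poly.

We measure lengths in units of $\sqrt\gamma\,\varepsilon$, which turns $\Omega$ into a square $Q$, and we set

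$$v=1-u,\qquad\rho=1-u^{\rm old},\qquad\alpha=\frac1{4\theta},\qquad E(v)=\frac12\int|\nabla v|^2-v^2 .$$

After eliminating $w$, problem (P) becomes

$$\min\ I(v):=E(v)+\frac\alpha2\|v-\rho\|_{-1,Q}^2,\qquad0\le v\le2,\quad\int(v-\rho)=0, \tag{1}$$

where $\|\cdot\|_{-1,Q}$ is the norm dual to $\|\nabla\cdot\|$ on $H^1(Q)$. Positive constants $c,C$ may depend on $\theta$, $\gamma$ and on objects fixed earlier.

Exclude the trivial cases $\rho\equiv0$ and $\rho\equiv2$. By the multiplier rule for the mass constraint and the regularity theory for obstacle problems [12, 15], a minimizer $v$ comes with a potential $\phi$. Both belong to $W^{2,p}$ for all $p<\infty$, satisfy Neumann conditions, and solve

$$-\Delta\phi=\alpha(v-\rho),\qquad\Delta v\ge\phi-v\ \text{ on }\{v>0\},\qquad\Delta v\le\phi-v\ \text{ on }\{v<2\}. \tag{2}$$

We extend them to the plane by even reflection. We also need the nondegeneracy property [4] of functions $v\ge0$:

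$$v(x)>0,\quad\Delta v\ge c\ \text{ on }\{v>0\}\cap B_1(x)\quad\Longrightarrow\quad\sup_{B_1(x)}v\ge c/4. \tag{3}$$

**Lemma 2.** *The functions $\phi$ and $\Delta v$ are bounded by a constant depending only on $\alpha$. Hence $v$ and $\phi$ are uniformly bounded in $C^{1,1/2}$.*

*Proof.* Let $\phi$ attain its maximum at $x$. Since $|\Delta\phi|\le2\alpha$, Harnack's inequality gives $\phi\ge\phi(x)-C$ on $B_2(x)$. If $\phi(x)$ is large, (3) and $v\le2$ imply $v=0$ on $B_1(x)$. Then $\phi$ is subharmonic there, and hence constant there. Repeating the argument gives $v\equiv0$, which contradicts mass conservation. The lower bound follows by passing to $(2-v,2-\rho,2-\phi)$. Finally, $\Delta v=(\phi-v)1_{\{0<v<2\}}$ almost everywhere. ∎

*Proof of Theorem 1(i).* For $y$ with mean zero,

$$\|y\|^2\le\|\nabla y\|\,\|y\|_{-1,Q}\le\sqrt\theta\,\big(\|\nabla y\|^2+\alpha\|y\|_{-1,Q}^2\big).$$

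So $I$ is strongly convex in $H^1$. The same holds for its Galerkin discretization with bilinear elements of size $h$. The discrete minimizer $v_h$ is therefore computable in polynomial time by convex quadratic programming [16].

With the nodal basis $\varphi_j$, put $\Pi_hv=\sum_j\varphi_j\,(v,\varphi_j)/(1,\varphi_j)$. This operator preserves mass and bounds, and Lemma 2 gives $\|v-\Pi_hv\|_{H^1}\le Ch|Q|^{1/2}$. The Galerkin error in $\|y\|^2_{-1,Q}$ is at most $Ch^2\|y\|^2$. Therefore

$$c\|v_h-v\|_{H^1}^2\le I(v_h)-I(v)\le Ch|Q|.$$

The discrete Sobolev inequality for $v_h-\Pi_hv$ gives the $L^\infty$ estimate, with an additional factor $|\log h|^{1/2}$. A polynomially small $h$ thus suffices. ∎

From now on $\theta>1$, that is, $\alpha<1/4$.

## 3. Droplets

In Sections 3–5 we work in the plane and impose only $v\ge0$. We call $y$ *neutral* if $\int y=0$. Let

$$G(x)=-\frac1{2\pi}\log|x|,\qquad\mathcal G(y,z)=(y,G*z),\qquad\mathcal G(y)=\mathcal G(y,y).$$

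Let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|$ on $H^1(\mathbb R^2)$. We denote by $X$ the space of all $y\in H^1(\mathbb R^2)$ for which

$$\|y\|_X^2:=\|\nabla y\|^2+\|y\|_{-1}^2$$

is finite. Note that $\|y\|_X^2\ge2\|y\|^2$. For neutral $y$ we have

$$\|y\|_{-1}^2=\mathcal G(y)\le C\big(\|y\|^2+\|y\log(2+|x|)\|_{L^1}^2\big) \tag{4}$$

whenever the right-hand side is finite. Conversely, testing with logarithmic cut-off functions shows that $y\in X$ is integrable and neutral if $y\ge0$ outside a compact set.

Let $a$ be the first positive zero of the Bessel function $J_1$, and put

$$S=B_a,\qquad\lambda=\frac1{\pi a^2},\qquad d(x)=\lambda\Big(1-\frac{J_0(|x|)}{J_0(a)}\Big)1_S(x).$$

The *droplet* $d$ has mass one. In $S$ it is comparable to $(a-|x|)^2$ and satisfies $\Delta d+d=\lambda$. The sharp Nash inequality of Carlen and Loss [5] reads $\|v\|^4\le4\lambda\|\nabla v\|^2\|v\|_{L^1}^2$. It implies

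$$E(v)\ge-\frac\lambda2\Big(\int v\Big)^2\quad\text{for }v\ge0, \tag{5}$$

with equality for multiples of $d$. Inserting $v=d+y$ gives

$$E(y)+\lambda\int_{\mathbb R^2\setminus S}y\ge-\frac\lambda2\Big(\int y\Big)^2\quad\text{for }y\ge-d. \tag{6}$$

The next lemma shows that the linear term is only needed on a bounded set. Its proof is specific to two dimensions.

**Lemma 3.** *For every $\sigma>0$ there is $R_1>a+1$ such that*

$$E(y)+\lambda\int_{B_{R_1}\setminus S}y\ge-\sigma\|y\|_X^2\qquad\text{for all }y\in X\text{ with }y\ge-d.$$

*Proof.* Let $L>a+1$. Choose $\chi_0,\chi_1\ge0$ with $\chi_0^2+\chi_1^2=1$ and $|\nabla\chi_i|\le C/L$, such that $\chi_0=1$ on $B_{2L}$ and $\chi_0=0$ outside $B_{3L}$. For $y_i=\chi_iy$ we have

$$E(y)\ge E(y_0)+E(y_1)-CL^{-2}\|y\|^2 .$$

The function $\varphi=\log^+(L/|\cdot|)*y_1$ is nonnegative and vanishes on $S$. Thus $(y,\varphi)\ge(y_1,\varphi)=:Y$. The kernel has the symbol $2\pi(1-J_0(L|k|))/|k|^2\in[0,4\pi/|k|^2]$, so $\|\nabla\varphi\|^2\le4\pi Y$. It follows that $Y\le4\pi\|y\|_{-1}^2$. Tile the plane by squares $T$ of side $1/2$. Poincaré's inequality and $y_1\ge0$ give

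$$E(y_1)\ge-2\sum_T\Big(\int_Ty_1\Big)^2\ge-\frac{2Y}{\log L}\ge-\frac{8\pi}{\log L}\|y\|_{-1}^2 .$$

Next, let $\chi$ equal one on $B_{3L}$, vanish outside $B_{R_1}$, and be harmonic in between. Put $t=\int y_0\ge-1$ and $s=\int(\chi-\chi_0)y\ge0$. Then $s-t^2/2\ge-2(s+t)^2$. This is clear if $|s+t|\ge|t|/2$, and otherwise $t<0$ and $s>|t|/2\ge t^2/2$. By (6),

$$E(y_0)+\lambda\int_{B_{R_1}\setminus S}y\ge\lambda\Big(s-\frac{t^2}2\Big)\ge-2\lambda(\chi,y)^2\ge-\frac{4\pi\lambda}{\log(R_1/3L)}\|y\|_{-1}^2 .$$

Now choose first $L$ and then $R_1$ large. ∎

**Definition 2.** A pair $(v^*,\Phi)$ of $C^{1,1}$ functions is an *anchor* with data $\rho^*:=v^*+\Delta\Phi/\alpha$ if the following hold:

- $v^*$ and $\rho^*$ are nonnegative and compactly supported, and $v^*\not\equiv0$;
- $\Phi=\Delta v^*+v^*$ on $\{v^*>0\}$, and $\Phi$ has a limit $\Phi_\infty\in(0,\infty)$ at infinity;
- $v^*$ is the only minimizer of $E(v)+\frac\alpha2\|v-\rho^*\|_{-1}^2$ among all $v\ge0$ with $v-v^*\in X$.

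For an anchor, $v^*-\rho^*$ is neutral and $\Phi=\Phi_\infty+\alpha G*(v^*-\rho^*)$. Positive multiples of anchors are anchors, and $(d,\lambda)$ is an anchor by (5). We now construct an anchor whose potential vanishes on a prescribed disc.

**Lemma 4.** *There is a function $v^*$ with $\{v^*>0\}=S$ such that, for every disc $D$ sufficiently far from the origin, there is an anchor $(v^*,\Phi)$ with the following properties.*

(i) *$\Phi=0$ on $\overline D$, and $\Phi>0$ elsewhere.*

(ii) *$\rho^*\ge c>0$ a.e. on $\mathcal N\setminus D$, for a neighbourhood $\mathcal N$ of $\overline S\cup\overline D$.*

(iii) *With $\mu=\Phi\,1_{\mathbb R^2\setminus S}$, all $y\in X$ with $y\ge-v^*$ satisfy*

$$E(y)+\frac\alpha2\|y\|_{-1}^2+(\mu,y)\ge\frac\alpha8\|y\|_X^2. \tag{7}$$

*Proof.* Take $R_1$ from Lemma 3 with $\sigma=\alpha/8$. Let $b=(a^2-|x|^2)^3+C(a^2-|x|^2)^4$, with $C>0$ so large that $\Delta^2b+\Delta b>0$ on $\partial S$. On $S$ put $\varphi=\Delta b+b$. Its radial derivative on $\partial S$ is negative.

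Extend $\varphi$ to a radial $C^{1,1}$ function whose Laplacian is a small positive constant for $a<|x|<a+1$ and zero beyond. Then $\varphi\to-\infty$ at infinity. Set

$$v^*=d+\beta b\,1_S,\qquad\Phi_S=\lambda+\beta\varphi .$$

We fix $\beta>0$ so small that $d\le v^*\le td$ and $\Phi_S\ge(1-\alpha)t\lambda$ on $B_{R_1}$ for some $t\ge1$, and that $v^*+\Delta\Phi_S/\alpha\ge c>0$ on $B_{a+1}$.

Let $D$ be so far away that $\Phi_S<-\lambda$ near $\overline D$. Let $g$ be the Green function of the exterior of $D$ with pole at the origin, extended by zero to $D$. Put $W=k(g)$, where $k$ is $C^1$, equals $s^2$ for $s\le g(\infty)/2$, and is affine beyond. Outside $B_{R_1}$, the function $W$ is bounded, subharmonic and $C^{1,1}$. It is harmonic near infinity, and $\Delta W\ge c$ just outside $D$.

Let $k_1$ be a convex $C^{1,1}$ spline with $k_1(s)=s^+$ for $|s|\ge\lambda/4$. For small $\beta'>0$ define

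$$\Phi=\Phi_S\ \text{ in }B_{R_1},\qquad\Phi=\beta'W+k_1(\Phi_S-\beta'W)\ \text{ outside }B_{R_1}.$$

The two formulas agree near $\partial B_{R_1}$, and $\Phi=\beta'W$ near $\overline D$ and near infinity. Since $0\le k_1'\le1$ and $k_1''\ge0$, the function $\Phi$ is subharmonic outside $B_{R_1}$. This proves (i), (ii) and the first two conditions of Definition 2.

Lemma 3, applied to $y/t$, gives $(1-\alpha)E(y)+(\mu,y)\ge-\frac\alpha8\|y\|_X^2$. Moreover, $\alpha E(y)+\frac\alpha2\|y\|_{-1}^2\ge\frac\alpha4\|y\|_X^2$. The sum of these inequalities is (7). The left-hand side of (7) is the energy difference between $v^*+y$ and $v^*$, so the third condition holds as well. ∎

## 4. Critical discs

The second variation of the energy is $H(z)=2E(z)+\alpha\mathcal G(z)$. We use the same letter for the associated bilinear form and for the operator $Hz=-\Delta z-z+\alpha G*z$. Thus

$$-\Delta H=P:=\Delta^2+\Delta+\alpha .$$

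Let $O$ be a disc or a union of two separated discs, and let $Z(O)$ be the space of neutral functions in $H_0^1(O)$. We call $O$ *stable* if $H$ is positive definite on $Z(O)$. Since $H$ is a compact perturbation of the Dirichlet integral, stability implies

$$H(z)\ge c\|z\|_{H^1}^2-C\Big(\int z\Big)^2\qquad\forall z\in H_0^1(O). \tag{8}$$

If $H\ge0$ on $Z(O)$, then its kernel is finite dimensional. Each kernel element satisfies $Hz=\ell$ in $O$ for a constant $\ell$, which we call its *multiplier*.

The disc $S$ is stable by (6). Large discs are not, because the symbol $|k|^2-1+\alpha|k|^{-2}$ is negative for $|k|^2=\sqrt\alpha$. Let $R_*$ be the supremum of the stable radii. By compactness and dilation, $H\ge0$ on $Z(B_{R_*})$, with a nontrivial kernel.

We use the following identity, in the spirit of Payne [19]. For $\xi\in H_0^2(B_R)$, the derivatives of $\xi$ belong to $Z(B_R)$, and

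$$H(\partial_1\xi)+H(\partial_2\xi)=\langle P\xi,\xi\rangle. \tag{9}$$

**Lemma 5.** *The kernel in $Z(B_{R_*})$ contains a function $z$ such that $\ell\ne0$ or $G*z\not\equiv0$ outside $B_{R_*}$.*

*Proof.* Suppose not. For every $z$ in the kernel, $\xi=G*z$ then lies in $H_0^2(B_{R_*})$, and $P\xi=Hz=0$ in the disc. By (9), $\partial_1\xi$ is again in the kernel. So $z\mapsto\partial_1G*z$ maps this finite dimensional space into itself and has a complex eigenvector. The Fourier transform of the eigenvector is supported in a level set of $k_1/|k|^2$. This is impossible, since such a set has measure zero. ∎

A distant droplet converts this exterior field into a nonzero multiplier.

**Lemma 6.** *Let $D_R=B_R(x_0)$ with $|x_0|=L$ sufficiently large. There is $R_0<R_*$ such that $H\ge0$ on $Z(S\cup D_{R_0})$, with a kernel spanned by one function $\zeta$. It satisfies $\int_S\zeta\ne0$ and has a multiplier $\ell\ne0$. For $R$ slightly larger than $R_0$, the form $H$ takes negative values on $Z(S\cup D_R)$.*

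*Proof.* Move the origin to $x_0$, and let $x_1$ be the new centre of $S$. For $z\in Z(D_R\cup S)$, let $z_1,z_2$ be its parts in $D_R$ and $S$, and put $q=\int z_2$. Then

$$H(z)=H(z_1)+H(z_2)+\frac\alpha\pi q^2\log L+O(\|z\|^2/L).$$

Let $R_0\le R_*$ be the supremum of the radii for which $D_R\cup S$ is stable. By (8), $R_0\to R_*$ as $L\to\infty$. At $R_0$ the form is nonnegative with a nontrivial kernel.

Suppose that $R_0=R_*$. Then the function $z$ of Lemma 5 belongs to this kernel, so $\alpha G*z=\ell$ on $S$. By analyticity this holds everywhere outside the disc, and decay at infinity gives $\ell=0$. This contradicts Lemma 5. Hence $R_0<R_*$.

For $R<R_*$ put

$$H_R=\min\Big\{H(z):z\in H_0^1(B_R),\ \int z=1\Big\}.$$

The minimizer is unique and radial, and $H_R$ is nonincreasing in $R$. Give the functions in $H_0^1(B_{R_0})$ with zero angular mean the norm $H(\cdot)^{1/2}$. For $x\in S$, let $\Gamma_x$ be the functional $z\mapsto(G*z)(x)$ on this space. Identifying the plane with $\mathbb C$ and expanding in angular Fourier modes, we get

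$$\|\Gamma_x\|^2=\sum_{m\ge1}a_m|x|^{-2m},\qquad\|\Gamma_x-\Gamma_{x_1}\|^2=\sum_{m\ge1}a_m|x^{-m}-x_1^{-m}|^2,$$

with $a_m\ge0$. On the modes $m\ge2R_*$ we have $H\ge\|\cdot\|^2$, so $a_m\le CR_*^{2m}$ for these $m$. Consequently,

$$\|\Gamma_x-\Gamma_{x_1}\|\le CL^{-1}(1+\|\Gamma_{x_1}\|)\qquad\text{for }x\in S. \tag{10}$$

Minimizing $H(z)$ over $z_1$ gives

$$0\le H(z_2)+H_{R_0}q^2-2\alpha q\,(G,z_2)-\alpha^2\Big\|\int z_2(x)\Gamma_x\,dx\Big\|^2, \tag{11}$$

with equality for kernel elements. Here $(G,z_2)=-\frac q{2\pi}\log L+O(\|z_2\|/L)$.

Take $z_2=d(\cdot-x_1)$ in (11) and use the mean value property. This shows that $|H_{R_0}|$ and $\|\Gamma_{x_1}\|^2$ are $O(\log L)$. For a kernel element, (8), (10) and (11) now give $\|z_2\|^2\le Cq^2\log L$. If $q=0$, then $z_2=0$, and $z_1=0$ because $D_{R_0}$ is stable. So the kernel is spanned by one function $\zeta$ with $q=1$.

The angular mean of the equation $H\zeta=\ell$ in $D_{R_0}$ reads $-H_{R_0}+\alpha(G,\zeta_2)=\ell$. Hence

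$$\ell=-H_{R_0}-\frac\alpha{2\pi}\log L+o(1). \tag{12}$$

After dilation to the unit disc, $H$ depends analytically on $R$. By the analytic Fredholm theorem, $H_R$ and the inverse of $H$ on $Z(B_R)$ are meromorphic near $R_*$. If $H_R$ stays bounded as $R\uparrow R_*$, then (12) gives $\ell\to-\infty$.

Otherwise $|H_R|\ge c/(R_*-R)$, so $R_*-R_0\ge c/\log L$. The inverse of $H$ on $Z(B_{R_0})$ is then bounded by a power of $\log L$, and $\|\Gamma_{x_1}\|\to0$. Equality in (11) yields $-H_{R_0}\ge\frac\alpha\pi\log L-C$, and (12) gives $\ell\to+\infty$. In both cases $\ell\ne0$ for large $L$.

Finally, suppose that $H\ge0$ on $Z(S\cup D_R)$ for some $R>R_0$. Then $P\zeta=0$ in $D_R$, so $\zeta$ is analytic there. It vanishes on an annulus, and hence in $D_R$. This contradicts $q=1$. ∎

The next lemma will keep the previous state admissible.

**Lemma 7.** *For $R<R_*$ there is a radial polynomial $p$ with $p=0$ on $\partial B_R$, such that $p\ge c(R^2-|x|^2)$ and $Pp>0$ on $\overline{B_R}$.*

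*Proof.* By (9), $P$ is coercive on $H_0^2(B_R)$. Let $\xi_k$ minimize $\frac12\langle P\xi,\xi\rangle-\int\xi+\frac k2\|\xi^-\|^2$ on this space. It is radial and solves $P\xi_k=1+k\xi_k^-\ge1$. Schauder estimates give $\xi_k\in C^4(\overline{B_R})$.

The sequence is bounded in $H^2$, and $\|\xi_k^-\|\to0$. Since the functions are radial, a subsequence converges uniformly, and in $C^1$ near the boundary, to a nonnegative limit. Thus $\xi_k\ge-o(1)(R^2-|x|^2)$.

For small $\sigma>0$ and then large $k$, the function $\xi_k+\sigma(R^2-|x|^2)$ satisfies the required inequalities. Approximate it in $C^4$ by a radial polynomial, and subtract the boundary value of that polynomial. ∎

## 5. Bistable data

Let $\rho\ge0$ be bounded, supported in a disc $B_r$, and of mass $M>0$. For $v\in H_0^1(B_r)$ put $I_\rho(v)=E(v)+\frac\alpha2\mathcal G(v-\rho)$. The least energy at excess mass $q$ is

$$e_\rho(q)=\min\Big\{I_\rho(v):v\ge0,\ \int v=M+q\Big\}.$$

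Writing $v=(M+q)\hat v$, we obtain

$$e_\rho(q)=\frac\alpha2\mathcal G(\rho)+(M+q)^2\,\mathcal E\Big(\frac1{M+q}\Big),\qquad\mathcal E(t)=\min_{\hat v\ge0,\ \int\hat v=1}\ \frac12H(\hat v)-\alpha t\,\mathcal G(\rho,\hat v). \tag{13}$$

The function $\mathcal E$ is concave. So $e_\rho$ is Lipschitz on $[-M/2,M/2]$ and has one-sided derivatives.

**Proposition 8.** *There are an anchor $(v^*,\Phi)$, a radius $r$ and, for every sufficiently small $\eta>0$, data $\rho$ with $0\le\rho\le1$ and $\|\rho-\rho^*\|_{L^\infty}\le C\eta$, such that the following hold.*

(i) *Outside $B_{r-2}$, the functions $v^*,\rho^*,\rho,d$ vanish and $\Phi\ge\Phi_\infty/2$. The functions $v^*$ and $\Phi_\infty d/\lambda$ are bounded by one, and so are the minimizers for $e_\rho(q)$ with $|q|\le M/2$.*

(ii) *$\mathcal E$ is not differentiable at $1/M$. Hence, for some $\kappa>0$,*

$$e_\rho(q)=e_\rho(0)-V_0q-\kappa|q|+o(q). \tag{14}$$

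*Moreover, $V_0\to\Phi_\infty$ as $\eta\to0$.*

*Proof.* Fix $L$ large enough for Lemmas 4 and 6. Take $p$ from Lemma 7 for the radius $R_0$. For $R$ near $R_0$, dilate and translate it to $D=D_R$, and extend it by zero. It keeps the properties stated in Lemma 7. Put $\Lambda(z)=H(z,v^*)$, so that $\Lambda(\zeta)=\ell\int v^*\ne0$.

*Step 1: a limit problem.* For $R>R_0$ and $s\in\mathbb R$, consider

$$\min\Big\{\frac12H(z)+s\int_Dz:\ z\in Z(S\cup D),\ z\ge-p\text{ on }D\Big\}. \tag{15}$$

By (7), scaling and density, $H(y)\ge\frac\alpha4\|y\|_X^2$ for all $y\in Z(S\cup D)$ with $y\ge0$ on $D$. We apply this to $y=z+\bar p$, where $\bar p=p-(\int p)\,d$. It follows that minimizers of (15) exist and stay bounded in $H^1$ as $R\downarrow R_0$ and $s\to0$. Their energies are nonpositive, so every weak limit is a multiple of $\zeta$.

This multiple is not zero. Indeed, the multiplier of the mass constraint is bounded, as one sees by testing in $S$. So $z+p$ solves an obstacle problem in $D$ with a right-hand side bounded in $L^4$, and it is bounded in $W^{2,4}(D)$. If $z$ tended to zero, it would do so in $C^1(\overline D)$. Then $z\ge-p/2$ eventually, and all small neutral perturbations in $C_c^\infty(S\cup D)$ would be admissible. Minimality would imply $H\ge0$ on $Z(S\cup D)$, contrary to Lemma 6.

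Hence there are $s_0,c_0>0$ with the following property. For $0<R-R_0\le s_0$ and $|s|\le s_0$, every minimizer satisfies $|\Lambda(z)|\ge2c_0$, and $\Lambda(z)\int_Dz$ has one fixed sign.

For $s=\pm s_0$, the minimum in (15) is negative, uniformly as $R\downarrow R_0$, while $H(z)\ge-o(1)$. So $s\int_Dz<0$ if $R$ is close to $R_0$. We fix such an $R$. Then $\Lambda$ has opposite signs on the minimizers for $s=s_0$ and $s=-s_0$.

*Step 2: the data.* Take the anchor of Lemma 4 for this $D$. On $S\cup D$ define $f=-H\bar p+s1_D$. The expressions on the two discs extend analytically across their boundaries. Multiplying by a fixed spline cut-off, we extend $f$ to a $C^2$ function with compact support in $\mathcal N$. Put

$$\rho=\rho^*+\frac\eta\alpha\Delta f .$$

On $D$ we have $\Delta f=Pp>0$. Together with Lemma 4(ii), this gives $\rho\ge0$ for small $\eta$. Choose $r$ so that the first sentence of (i) holds. For neutral $y\in H_0^1(B_r)$ with $v^*+\eta y\ge0$,

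$$\eta^{-2}\big(I_\rho(v^*+\eta y)-I_\rho(v^*)\big)=\frac12H(y)+(f,y)+\eta^{-1}(\mu,y). \tag{16}$$

By (7), minimizers $y$ of (16) are bounded in $H^1$, and then $0\le(\mu,y)\le C\eta$. Their weak limits as $\eta\to0$ therefore lie in $Z(S\cup D)$ and are nonnegative on $D$. Conversely, every function of this kind whose part in $S$ belongs to $C_c^\infty(S)$ is admissible for small $\eta$. By density and lower semicontinuity, the weak limits of $z=y-\bar p$ minimize (15). This remains true if $s$ varies along a convergent sequence.

*Step 3: a tie.* Fix a small $\eta$. Let $A_\pm$ be the set of all $s\in[-s_0,s_0]$ for which (16) has a minimizer with $\pm\Lambda(y-\bar p)\ge c_0$. Both sets are closed. By Steps 1 and 2, they are nonempty and cover the interval. So they have a common point $s$, which we fix.

For this $s$ there are minimizers $y_\pm$ with $\Lambda(y_+-y_-)\ge2c_0$. For every minimizer,

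$$\alpha\mathcal G(\rho,y)=\Lambda(y)-(\mu,y)-\eta(f,y)=\Lambda(y)+O(\eta).$$

Thus $\mathcal G(\rho,\cdot)$ takes different values on two minimizers for $\mathcal E(1/M)$. This means that $\mathcal E$ has a corner there, and (14) follows from (13).

By the envelope theorem, each one-sided derivative of $e_\rho$ at zero equals $M^{-1}(2E(v)+\alpha\mathcal G(v-\rho,v))$ for some minimizer $v$. As $\eta\to0$, this tends to $-\Phi_\infty$.

Finally, the minimizers for $|q|\le M/2$ are bounded in $H^1$ by Nash's inequality. Testing with the minimizer bounds the mass multiplier, and obstacle regularity gives a bound in $H^2\subset L^\infty$. These bounds are uniform in $\eta$. Since $e_{t\rho}(tq)=t^2e_\rho(q)$, we obtain all the asserted bounds by multiplying $v^*$, $\Phi$ and $\rho$ by a small constant independent of $\eta$. ∎

## 6. Localization of minimizers

We return to problem (1), with both obstacles. We use the anchor of Proposition 8 and the droplet anchor $(\Phi_\infty d/\lambda,\Phi_\infty)$. The constant in the next lemma depends neither on $\eta$ nor on the number of sites.

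**Lemma 9.** *There is $\delta_1>0$ with the following property. Let the sites $x_\nu\in Q$ have distance at least $1/\delta_1$ from each other and from $\partial Q$. Let the data in (1) take values in $[0,2]$ and be supported in the discs $B_{r-1}(x_\nu)$. Suppose that on each disc they are within $\delta_1$ in $L^2$ of the translated data of one of the two anchors.*

*Then every minimizer vanishes outside the discs $B_r(x_\nu)$. In each disc, its mass differs from the mass of the anchor by at most one quarter of the latter.*

*Proof.* Consider any sequence of configurations with $\delta_1\to0$, with minimizers $v_k$ and potentials $\phi_k$. By Lemma 2, after arbitrary translations, a subsequence converges in $C^1_{\rm loc}$ to a bounded solution $(v,\phi)$ of (2) in the plane. If all sites move to infinity, then $\phi$ is bounded and superharmonic. Hence it is constant, and $v=0$.

Otherwise we may assume that the limit data are the data $\rho^*$ of one anchor $(v^*,\Phi)$. The circular means of $\phi$ satisfy

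$$-2\pi t\,\bar\phi'(t)=\alpha\int_{B_t}(v-\rho^*).$$

Since they are bounded and $v\ge0$, the function $v-\rho^*$ is neutral and $v\log(2+|x|)$ is integrable. As $v$ and $\Delta v$ are bounded, $v\in H^1$. Thus $v-v^*\in X$ by (4). By Liouville's theorem, $\phi-\alpha G*(v-\rho^*)$ is constant.

Let $\chi$ be a cut-off function equal to one on a large disc. Put $z_k=\chi(v^*-v_k)+t_kv^*$, where $t_k$ makes $z_k$ neutral. Then $t_k$ is small for large $k$, and

$$v_k+z_k=(1-\chi)v_k+(1+t_k)v^*$$

is admissible. With $z=\lim z_k$, the minimality of $v_k$ gives

$$0\le E(v+z)-E(v)+\alpha\mathcal G(v-\rho^*,z)+\frac\alpha2\mathcal G(z).$$

Now let $\chi\to1$. By (4), $z\to v^*-v$ in $X$. Hence the energy of $v$ is at most that of $v^*$, and $v=v^*$ by Definition 2. The constant $\phi-\Phi$ vanishes, because both functions equal $\Delta v^*+v^*$ on $\{v^*>0\}$.

Since the translations were arbitrary, the convergence is uniform over all sites. This proves the statement on masses. It also shows that $v_k\to0$ uniformly outside the discs $B_{r-1}(x_\nu)$, and that $\phi_k\ge\Phi_\infty/4$ on their boundaries. Outside these discs $\phi_k$ is superharmonic, so the same lower bound holds there. For large $k$, (2) and (3) imply $v_k=0$ outside the discs $B_r(x_\nu)$. ∎

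We now fix $\eta$ so small that the data $\rho$ of Proposition 8 and the function $V_0d/\lambda$ are within $\delta_1/2$ in $L^2$ of the two anchor data. We may also assume $0<V_0<\frac32\Phi_\infty$. From here on, $\rho$ denotes these fixed data and $e=e_\rho$.

## 7. Rooms and doors

A copy of $\rho$ inside a grounded cage acquires an additional energy $Vq+\frac A2q^2$. We first choose $V$ and $A$ so that two states have equal energy and one of them is nondegenerate.

**Lemma 10.** *For all large $T$ there are $A=(2+o(1))T$, $V=V_0+o(1)$ and $q_0<0<q_1$ such that, on $[-M/2,M/2]$, the function*

$$F(q)=e(q)+Vq+\frac A2q^2-\mathrm{const}$$

*has the following properties.*

(i) *$F\ge0$ and $F(q_0)=F(q_1)=0$.*

(ii) *$F(q)\ge\frac T4(q-q_0)^2$ for $q\le0$.*

(iii) *$F(q)\le c/T$ implies $\kappa/4\le T|q|\le\kappa$.*

*Proof.* Let $q_0$ minimize $F_0(q)=e(q)+(V_0-\kappa/2)q+\frac T2q^2$ over $[-M/2,0]$. For $t\in[0,2]$ put $F_t(q)=F_0(q)+\frac{tT}2(q-q_0)^2$. Since $e$ is Lipschitz, only values $q=O(1/T)$ can come within $1/T$ of the minimum on either half-interval.

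By (14), $Tq_0\to-\kappa/2$. Up to constants, $TF_t(x/T)$ therefore converges locally uniformly to

$$-\kappa|x|+\frac{(t-1)\kappa}2x+\frac{1+t}2x^2 .$$

This function has its lower well at positive $x$ if $t<1$, and at negative $x$ if $t>1$. By continuity, the minima of $F_t$ on the two half-intervals agree for some $t=1+o(1)$. Set $F=F_t-\min F_t$. The choice of $q_0$ gives (ii). The convergence of $TF(x/T)$ to $(|x|-\kappa/2)^2$ gives (i) and (iii). ∎

Tile the plane by unit squares, shifting consecutive rows by $1/2$. We call the squares *rooms* and denote their centres by $X_i$. Their adjacency graph is the triangular lattice. In the middle of each common wall we open a *door* of width $\omega\ll1$.

Let $U_\infty$ be the union of the open rooms and doors. Let $g_{ij}$ be the value of its Dirichlet Green function at $(X_i,X_j)$. For $i=j$ we take the regular part. This value $g_0$ is independent of $i$ and is bounded as $\omega\to0$. We also put

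$$U=U_\infty\cap(-n-3,n+3)^2,\qquad U'=\{x\in U:\operatorname{dist}(x,\partial U)>2\omega^6\}.$$

We use Beurling's estimate [10] in the following form. Let a closed set $\Sigma$ contain a continuum joining $\partial B_s(x)$ to a point at distance $t$ from $x$. If $0\le g\le1$ is harmonic in $B_s(x)\setminus\Sigma$ and vanishes on $\Sigma$, then $g(x)\le C(t/s)^{1/2}$.

**Lemma 11.** *For adjacent rooms, $c\omega^2\le g_{ij}\le C\omega^{3/2}$. For distinct nonadjacent rooms, $0\le g_{ij}\le C\omega^3$. For rooms in $[-n,n]^2$, replacing $U_\infty$ by $U$ or $U'$ changes each $g_{ij}$, including $g_{ii}$, by $O(\omega^3)$.*

*Proof.* Let $g$ be the Green function with pole $X_j$, and let $m$ be its supremum over all doors. Inside a room, a door has harmonic measure $O(\omega)$ when seen from a distance of at least $1/20$. So on the circle of radius $1/10$ around a door we have $g\le C(\iota+\omega m)$. Here $\iota=1$ for the doors of room $j$, and $\iota=0$ otherwise.

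By Beurling's estimate, $g\le C\omega^{1/2}(\iota+\omega m)$ on the door itself. Hence $m\le C\omega^{1/2}$, and $g\le C\omega^2$ on all doors not belonging to room $j$. Passing to the room centres gains another factor $\omega$. This proves the upper bounds.

The function $g$ dominates the Green function of room $j$. So $g\ge c\omega$ at the point inside that room at depth $\omega/4$ from the middle of a door. Apply Harnack's inequality in the disc having the door as a diameter. It gives $g\ge c\omega$ on the middle half of the door. Thus $g\ge c\omega^2$ at the centre of the adjacent room.

The Green functions of $U_\infty$ and $U$ differ by at most $C\omega^2$ on $\partial U$, and hence in $U$. Their difference vanishes on the walls, so it is $O(\omega^3)$ at the centres. Finally, every component of the complement of $U$ has diameter at least $1/4$. By Beurling's estimate, the Green function of $U$ is $O(\omega^3)$ on $\partial U'$. The maximum principle completes the proof. ∎

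**Lemma 12.** *It is NP-hard to find a maximum independent set in the graph induced by a set of at most $n$ rooms in $[-n,n]^2$, with $n$ given in unary.*

*Proof.* We adapt the construction for unit disc graphs in [7]. The maximum independent set problem is NP-hard for planar graphs of maximum degree three [9]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths [22].

Contracting one parallel class of edges of the honeycomb lattice gives the square grid. So the drawing lifts to a subdivision in the honeycomb lattice. After dilation by six, it is an induced subgraph of the triangular lattice.

On a dilated edge, we may replace the midpoint by its two lattice neighbours on one side. This lengthens the path by one and creates no further adjacencies. We can therefore give every original edge an odd length. Subdividing an edge twice increases the independence number by one, so the original independence number can be recovered. ∎

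## 8. The reduction

### 8.1. The previous state

Let a graph as in Lemma 12 be given, with $n$ large. We write $i,j$ for its vertices and $i\sim j$ for adjacency. Put

$$\omega=n^{-5},\qquad T=T_0\log n,$$

where the constant $T_0$ will be chosen large. Take $A,V,q_0,F$ from Lemma 10, and define $K$ and $\sigma_i$ by

$$A=\alpha\Big(\frac{\log K}{2\pi}+g_0\Big),\qquad V\sigma_i=\omega^{5/2}+\alpha q_0\sum_{j:\,j\sim i}g_{ij}. \tag{17}$$

Then $K=n^{4\pi T_0/\alpha+o(1)}$ and $\sigma_i=O(\omega^{3/2})$.

In a square grid of mesh size $\omega^{12}$, take all cells that meet the $\omega^6$-neighbourhood of $\partial U$. Let $Y_k$ be their centres. The data are

$$\sum_i(1+\sigma_i)\,\rho(\cdot-KX_i)+\sum_k\frac V\lambda\,d(\cdot-KY_k). \tag{18}$$

We choose $1/\varepsilon$ as a fixed power of $n$ such that $Q$, centred at the origin, has side at least $K^2$. The number $N$ of sites is bounded by a power of $n$ that does not depend on $T_0$. Hence we can fix $T_0$ so that

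$$\frac{N^2}{K\omega^{12}}+\frac{N^2n}K\le\omega^3. \tag{19}$$

To obtain a grid function, we apply $\Pi_h$ to (18), with $h$ a sufficiently high negative power of $n$, and round the nodal values. Lemma 9 applies to the result for large $n$. The rounding changes the mass and the local potential of each site by an arbitrarily high negative power of $n$.

All functions compared below are bounded in $H^1$ on each disc. Multiplying them by the ratio of the total masses transfers them between the rounded and the unrounded problem, with an energy error $O(\omega^3)$. We therefore compute with (18).

### 8.2. The reduced energy

For $q=(q_i)$ with $|q_i|\le M/2$, define

$$\mathcal W(q)=\sum_i\Big[(1+\sigma_i)^2F(q_i)-\omega^{5/2}(q_i-q_0)\Big]+\alpha\sum_{\{i,j\}:\,i\sim j}g_{ij}(q_i-q_0)(q_j-q_0).$$

Given a minimizer $v$ of (1), write it as $(1+\sigma_i)v_i(\cdot-KX_i)$ on $B_r(KX_i)$. Put

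$$q_i=\int v_i-M,\qquad\epsilon_i=I_\rho(v_i)-e(q_i)\ge0 .$$

By Lemma 9, $|q_i|\le M/2$.

**Lemma 13.** *Every minimizer of (1) satisfies*

$$\mathcal W(q)+\frac12\sum_i\epsilon_i\le\min\mathcal W+Cn^2\omega^3 .$$

*Proof.* Let $\nu$ run over all sites, with unscaled positions $X_\nu$. Consider an admissible $v$ supported in the discs $B_r(KX_\nu)$. Let $I_\nu$ be its local energy at site $\nu$, as defined in Section 5. Let $t_\nu$ be its excess mass there, so that $\sum t_\nu=0$ and $t_i=(1+\sigma_i)q_i$.

Near the centre of $Q$, the regular part of the Neumann function has gradient $O(K^{-2})$. Distinct sites have distance at least $K\omega^{12}$. By (19), we may therefore drop the regular part and treat distinct sites as point charges, at a cost $O(\omega^3)$.

Let $m_\nu$ be the uniform probability density on a disc centred at $X_\nu$. Its radius is $1/4$ for a vertex and $\omega^{12}/2$ for a droplet. Using neutrality and the mean value property, we obtain

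$$I(v)=\sum_\nu\Big[I_\nu+\frac\alpha2\Big(\frac{\log K}{2\pi}-\mathcal G(m_\nu)\Big)t_\nu^2\Big]+\frac\alpha2\mathcal G\Big(\sum_\nu t_\nu m_\nu\Big)+O(\omega^3). \tag{20}$$

For a droplet, the least value of $I_k$ at excess mass $t_k$ is

$$-\frac{V^2}{2\lambda}-Vt_k+O(t_k^2). \tag{21}$$

The upper bound follows by testing with a multiple of $d$. The lower bound follows from (5) and from $\mathcal G(y)\ge-\frac{\log r}{2\pi}(\int y)^2$ for $y$ supported in $B_r$. The linear terms in (21) add up to $V\sum_it_i$.

*Lower bound.* For a droplet, the coefficient of $t_k^2$ in (20) is $\frac\alpha{4\pi}\log(K\omega^{12})+O(1)$. For large $n$ it absorbs the error in (21). Let $\varphi$ be the Dirichlet potential of $\sum_it_im_i$ in $U'$, extended by zero. It vanishes on the supports of the droplet densities. Testing with $\varphi$ and using Lemma 11, we get

$$\mathcal G\Big(\sum_\nu t_\nu m_\nu\Big)\ge\|\nabla\varphi\|^2=\sum_it_i^2\,\mathcal G(m_i)+\sum_{i,j}g_{ij}t_it_j+O(n^2\omega^3). \tag{22}$$

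*Upper bound.* Let the $q_i$ be given, and let $\varphi$ now be the Dirichlet potential in $U$. The expansion of $\|\nabla\varphi\|^2$ in (22) remains valid. We have $-\Delta\varphi=\sum_it_im_i+\varsigma$, where $\varsigma$ is a measure on $\partial U$ of total variation $O(n)$.

Mollify $\varphi$ at scale $\omega^6$, which does not increase $\|\nabla\varphi\|$. The mollified measure $\tilde\varsigma$ satisfies $\|\tilde\varsigma\|\le Cn\omega^{-6}$. Let $t_k$ be its integral over the $k$-th cell. Then $\sum t_\nu=0$. The Cauchy-Schwarz and Poincaré inequalities on the cells give

$$\sum_kt_k^2\le Cn^2\omega^{12},\qquad\Big\|\tilde\varsigma-\sum_kt_km_k\Big\|_{-1}\le Cn\omega^6 .$$

The mollification changes each $m_i$ by $O(\omega^6)$ in $\|\cdot\|_{-1}$. So for these $t_k$, the inequality in (22) can be reversed up to the same error, and the quadratic droplet terms are negligible. We take minimizers for $e(q_i)$ at the vertices and multiples of $d$ at the droplets. The resulting function is admissible by Proposition 8(i).

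Up to a common constant and an error $O(n^2\omega^3)$, both bounds have the form

$$\sum_i\Big[(1+\sigma_i)^2I_\rho(v_i)+Vt_i+\frac A2t_i^2\Big]+\alpha\sum_{\{i,j\}:\,i\sim j}g_{ij}t_it_j .$$

Now $Vt_i=(1+\sigma_i)^2Vq_i-V\sigma_iq_i+O(\omega^3)$ and $g_{ij}t_it_j=g_{ij}q_iq_j+O(\omega^3)$. By (17), the expression equals $\mathcal W(q)+\sum_i(1+\sigma_i)^2\epsilon_i$, up to a constant and $O(n\omega^3)$. In the upper bound all $\epsilon_i$ vanish, and the claim follows. ∎

### 8.3. Proof of Theorem 1(ii)

*Every minimizer encodes a maximum independent set.* Let $n_*$ be the independence number, and put

$$b=\max_{|s|\le M/2}\big[\omega^{5/2}(s-q_0)-F(s)\big].$$

By Lemma 10, $c\omega^{5/2}/T\le b\le C\omega^{5/2}$. Hence

$$n^2\omega^3=o(b),\qquad b=o(\omega^2/T^2).$$

The minimum of the $i$-th bracket in $\mathcal W$ is $-b+O(\omega^4)$. Choose its minimizer on a maximum independent set, and $q_i=q_0$ elsewhere. This gives $\min\mathcal W\le-n_*b+o(b)$.

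Now let $v$ minimize (1). Lemma 13 implies $F(q_i)+\epsilon_i\le Cn\omega^{3/2}$ for all $i$. So $\kappa/4\le T|q_i|\le\kappa$ by Lemma 10(iii). Let $\mathcal U=\{i:q_i>0\}$, and let $k$ be the number of edges inside $\mathcal U$.

For $i\notin\mathcal U$, Lemma 10(ii) bounds the $i$-th bracket, together with any of the interactions involving $i$, from below by

$$(q_i-q_0)^2-C\omega^{3/2}|q_i-q_0|\ge-C\omega^3 .$$

Each edge inside $\mathcal U$ contributes at least $c\omega^2/T^2\ge2b$. Lemma 13 therefore gives

$$-b|\mathcal U|+2bk\le-n_*b+o(b),$$

and so $|\mathcal U|-2k\ge n_*$. Deleting one endpoint of each edge shows that $|\mathcal U|-k\le n_*$. Thus $k=0$ and $|\mathcal U|=n_*$.

*The set can be read off at fixed accuracy.* Put $t=1/(M+q_i)$ and $t_0=1/M$. The function $tv_i$ attains $\mathcal E(t)$ in (13) up to $O(\epsilon_i)$. Using it as a competitor for $\mathcal E(t_0)$ gives

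$$\mathcal E(t_0)\le\mathcal E(t)+\alpha(t-t_0)\,\mathcal G(\rho,tv_i)+O(\epsilon_i).$$

Since $\epsilon_i=o(|t-t_0|)$ and $t\to t_0$, we obtain

$$\alpha t_0\,\mathcal G(\rho,v_i)\le-\mathcal E'(t_0-)+o(1)\quad\text{for }i\in\mathcal U,$$

$$\alpha t_0\,\mathcal G(\rho,v_i)\ge-\mathcal E'(t_0+)-o(1)\quad\text{for }i\notin\mathcal U.$$

By Proposition 8(ii), these two levels are separated by a positive constant.

Let $\xi=G*\rho$ on $B_r$. Extend it by a constant on $B_{r+1}\setminus B_r$ and by zero beyond, so that $\int\xi=0$. Since $v$ vanishes on the corresponding annuli, the numbers $(\xi(\cdot-KX_i),v)$ distinguish $\mathcal U$ from its complement with a fixed margin.

An error $y$ in $v$ changes each of these numbers by at most $C\min(\|y\|_{L^\infty},\|\nabla y\|)$. Both norms are invariant under our rescaling. Hence there is $\delta=\delta(\theta)>0$ such that every valid answer to $\mathrm{Step}(\theta,\delta)$ determines $\mathcal U$.

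*The reduction has polynomial cost.* The data $\rho$ have the form $v^*+\Delta\Psi$. The Lipschitz functions $v^*$ and $\nabla\Psi$ are given by the explicit formulas of Sections 3 and 5. These involve splines, logarithms, Bessel functions and finitely many real parameters.

The construction (18) needs, in addition, the numbers $K,V,q_0$ and the values $g_{ij}$ for adjacent rooms. By translation invariance there are at most three such values. Given all these numbers to a sufficiently high inverse polynomial accuracy, the rounded data can be computed by quadrature in polynomial time. The same holds for the readout.

The number of parameters does not depend on $n$, and each needs only $O(\log n)$ bits. As in [14], we need not compute them. We try all polynomially many choices, truncating the data to $[0,2]$ if necessary. For each choice we call $\mathrm{Step}(\theta,\delta)$ and read off a vertex set. At least one choice produces a maximum independent set, so it suffices to return the largest independent set found. Lemma 12 completes the proof. ∎

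## 9. Other available results

The convexity bound $\tau<4\gamma\varepsilon^3$ appears, in various scalings, in [2, 3, 23]. Gräser and Kornhuber [11] prove global convergence of a nonsmooth Newton method that applies to the convex semi-implicit step. Diegel, Wang and Wise [8] prove geometric convergence of a solver for a convex scheme with the logarithmic potential. Xu et al. [23] address the nonconvex steps by minimization and observe, for the Allen-Cahn equation, that the computed local minimizer can depend on the initial guess. Theorem 1 shows that for (P) no efficiently computable initial guess or globalization strategy can always locate the global minimizer, unless P = NP.

Nonconvexity alone does not imply such a result. Consider the mass-lumped Allen-Cahn step with a stiffness matrix whose off-diagonal entries are nonpositive. For every $\tau$, it can be minimized over any finite equidistant set of nodal values by one minimum cut computation, using the construction of Ishikawa [13]. In our proof, the repulsion between adjacent rooms comes from the $H^{-1}$ term.

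Pardalos and Vavasis [18] prove that nonconvex quadratic programming is NP-hard, even with one negative eigenvalue. Barahona [1] proves NP-hardness for planar Ising models in a field. In these problems the couplings or constraints are part of the input, whereas in (P) they are fixed by the equation. Pichler et al. [20] encode independent sets in the positions of Rydberg atoms, and the last step of our reduction follows the same blockade principle. There, two-state units and rapidly decaying interactions are given, while we have to produce both from the previous state. For trapped Coulomb crystals, Navarro and Emmerich [17] leave the question of NP-hardness open.

Two analytical ideas also have precedents. The reduction of dilute droplets to point charges is familiar from the work of Choksi and Peletier [6] on the Ohta-Kawasaki energy. Screening by arrays of small conductors is analysed by Rauch and Taylor [21].

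## 10. Conclusions

We have shown that the restriction $\tau<4\gamma\varepsilon^3$ of [3] marks a change in the computational complexity of the implicit step on the unit square. For fixed ratios below the bound, the minimizer of (P) can be approximated at polynomial cost. For every fixed rational ratio above it, approximation to a sufficiently small fixed accuracy is NP-hard.

This is a worst-case statement about global minimizers. It does not concern arbitrary solutions of the variational inequality, and it does not rule out large steps for particular states such as a single smooth interface. Our hard states have mean value close to one, and the tolerance $\delta(\theta)$ is not explicit. We have not treated the case $\theta=1$, smooth potentials or the three-dimensional cube.

## References

[1] F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A 15 (1982) 3241–3253.

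[2] J. F. Blowey, C. M. Elliott, The Cahn-Hilliard gradient theory for phase separation with non-smooth free energy, Parts I and II, European J. Appl. Math. 2 (1991) 233–280 and 3 (1992) 147–179.

[3] J. Bosch, M. Stoll, P. Benner, Fast solution of Cahn-Hilliard variational inequalities using implicit time discretization and finite elements, J. Comput. Phys. 262 (2014) 38–57.

[4] L. A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998) 383–402.

[5] E. A. Carlen, M. Loss, Sharp constant in Nash's inequality, Internat. Math. Res. Notices (1993) 213–215.

[6] R. Choksi, M. A. Peletier, Small volume fraction limit of the diblock copolymer problem: I. Sharp-interface functional, SIAM J. Math. Anal. 42 (2010) 1334–1370.

[7] B. N. Clark, C. J. Colbourn, D. S. Johnson, Unit disk graphs, Discrete Math. 86 (1990) 165–177.

[8] A. E. Diegel, C. Wang, S. M. Wise, Convergence analysis of a preconditioned steepest descent solver for the Cahn-Hilliard equation with logarithmic potential, arXiv:2401.16316.

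[9] M. R. Garey, D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM J. Appl. Math. 32 (1977) 826–834.

[10] J. B. Garnett, D. E. Marshall, Harmonic Measure, Cambridge University Press, 2005.

[11] C. Gräser, R. Kornhuber, Nonsmooth Newton methods for set-valued saddle point problems, SIAM J. Numer. Anal. 47 (2009) 1251–1273.

[12] M. Hintermüller, M. Hinze, M. H. Tber, An adaptive finite-element Moreau-Yosida-based solver for a non-smooth Cahn-Hilliard problem, Optim. Methods Softw. 26 (2011) 777–811.

[13] H. Ishikawa, Exact optimization for Markov random fields with convex priors, IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003) 1333–1336.

[14] R. M. Karp, R. J. Lipton, Some connections between nonuniform and uniform complexity classes, Proc. 12th ACM STOC (1980) 302–309.

[15] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.

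[16] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

[17] P. Navarro, M. Emmerich, Computational complexity and energy landscapes of Coulomb crystals, arXiv:2611.30657.

[18] P. M. Pardalos, S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991) 15–22.

[19] L. E. Payne, Inequalities for eigenvalues of membranes and plates, J. Rational Mech. Anal. 4 (1955) 517–529.

[20] H. Pichler, S.-T. Wang, L. Zhou, S. Choi, M. D. Lukin, Computational complexity of the Rydberg blockade in two dimensions, arXiv:1809.04954.

[21] J. Rauch, M. Taylor, Electrostatic screening, J. Math. Phys. 16 (1975) 284–288.

[22] L. G. Valiant, Universality considerations in VLSI circuits, IEEE Trans. Comput. C-30 (1981) 135–140.

[23] J. Xu, Y. Li, S. Wu, A. Bousquet, On the stability and accuracy of partially and fully implicit schemes for phase field modeling, Comput. Methods Appl. Mech. Engrg. 345 (2019) 826–853.
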